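# Sharp Limits on Root-$n$ Estimation in the Functional Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the scalar coefficient of the functional Cox model can be estimated when the scalar and functional covariates are linked only by nonsingularity of the efficient information. Suppose first that the covariates are bounded and that the eigenvalues governing estimation of the coefficient function decay as $k^{-2r}$. Penalized partial likelihood with a deterministic smoothing parameter is then root-$n$ consistent at every law if and only if the penalty kernel has finite trace and the parameter is of order $1/n$. If the trace is infinite, undersmoothing fails for every $r$. The best rate over a class of tuning rules that includes cross-validation is $n^{-1/2}$ times the fourth root of a partial trace, which gives $n^{-2r/(4r+1)}$ for the ridge penalty. A different estimator is root-$n$ consistent for every kernel. Once boundedness of the functional covariate $X$ is weakened to $\mathbb E\Psi(\|X\|)<\infty$, no estimator is root-$n$ consistent at every law, however fast $\Psi$ grows. For finite-trace kernels, relative risks with a known bound and $\Psi$ of at least quartic growth, the optimal rate is $\Psi^{-1}(n)/\sqrt n$.

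## 1. Introduction

In the model of Cox (1972), covariates multiply an unspecified baseline hazard by a log-linear factor. The functional version allows one covariate to be a whole curve. For $W=(Z,X)\in\mathbb R^p\times L_2[0,1]$, the failure time $T^u$ has hazard
$$
h(t\mid W)=h_0(t)\exp\{\eta_{\alpha_0}(W)\},\qquad \eta_\alpha(W)=\theta'Z+\langle\beta,X\rangle,\qquad \alpha=(\theta,\beta).
$$
With a censoring time $T^c$, the data are $n$ independent copies of $(T,\Delta,W)$, where $T=T^u\wedge T^c$ and $\Delta=1\{T^u\le T^c\}$.

Qu, Wang and Wang (2016), henceforth QWW, place $\beta_0$ in a Hilbert space $\mathcal H(K)$ and use penalized partial likelihood. They obtain the rate $n^{-r/(2r+1)}$ for $\beta_0$. Their Theorem 2.3 asserts that the estimator of $\theta_0$ is root-$n$ consistent and efficient when the information is nonsingular and the smoothing parameter is $O(n^{-2r/(2r+1)})$. They also remark that a sub-Gaussian $\|X\|$ can replace a bounded one.

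That argument takes the least favorable direction to lie in $\mathcal H(K)$. Nonsingular information does not guarantee this. The set $\{\langle g,X\rangle:g\in\mathcal H(K)\}$ is the range of a compact operator of infinite rank, so it is not closed. Moreover, projection on its closure is not a conditional expectation, and need not preserve boundedness. We ask what can be achieved under the stated assumptions alone.

Later work on functional survival models includes the joint Bahadur representation of Hao, Liu, Xu and Zhao (2021) and the efficiency theory of Zhou, Su, Zhong and Yang (preprint). Both give sufficient conditions for root-$n$ inference. For least squares, Rice (1986) showed that rate-optimal smoothing can bias a parametric component. The merits of a smoothing parameter of order $1/n$ for linear functionals of kernel ridge regression are established by Hirshberg, Maleki and Zubizarreta (2019) and Tuo and Zou (2024); see also Mou, Ding, Wainwright and Bartlett (2023). Theorems 2.1(i) and 2.2(i) below are partial likelihood counterparts of these results.

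A nonlinear likelihood has a second bias, caused by fitting many nuisance parameters (Neyman and Scott, 1948; Portnoy, 1988; Cattaneo, Jansson and Ma, 2019). Its familiar size is the effective dimension divided by $n$, which would be harmless here for $r>1$. Our first main result is that it can be much larger. For every kernel of infinite trace and every $r$, the two biases cannot both be reduced to order $n^{-1/2}$, and we find the exact rate that results. We also construct an estimator that avoids this loss.

Our second main result applies to all estimators: boundedness of $\|X\|$ cannot be replaced by any moment condition. Ritov and Bickel (1990) showed that a finite information bound can be unattainable when a nuisance function is too rough. Here the same happens with $\beta_0$ in the unit ball of $\mathcal H(K)$ and $r$ arbitrarily large. For finite-trace kernels we again find the exact rate.

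Section 2 states the results and Section 3 describes the new estimator. The theorems are proved in Section 4, using four lemmas from the Appendix.

## 2. Main Results

Let $(e_k)$ be orthonormal in $L_2[0,1]$, let $\mu_1\ge\mu_2\ge\dots>0$, and put $K=\sum\mu_k e_k\otimes e_k$. The space $\mathcal H(K)$ consists of those $\beta$ in the closed span of the $e_k$ for which
$$
J(\beta)=\sum_k\langle\beta,e_k\rangle^2/\mu_k<\infty .
$$
Continuous kernels, including the usual Sobolev kernels, have $\operatorname{tr}K=\sum\mu_k<\infty$. The ridge penalty $\int\beta^2$ and Sobolev penalties of order at most $1/2$ have infinite trace. Point evaluation plays no role below, although every sequence $(\mu_k)$ arises from a genuine reproducing kernel if the $e_k$ have disjoint supports. We do not consider penalties with a null space.

The estimator $(\hat\theta_\lambda,\hat\beta_\lambda)$ minimizes $l_n(\alpha)+\lambda J(\beta)$, where $\lambda>0$ and
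$$
l_n(\alpha)=-\frac1n\sum_i\Delta_i\Big\{\eta_\alpha(W_i)-\log\sum_{T_j\ge T_i}e^{\eta_\alpha(W_j)}\Big\}.
$$

We use the assumptions of QWW, with $\beta_0\in\mathcal H(K)$ throughout.

- **(A1)** $\mathbb E(\Delta W)=0$.
- **(A2)** Given $W$, the times $T^u$ and $T^c$ are independent.
- **(A3)** Follow-up stops at $\tau<\infty$, and $\mathbb P(\Delta=1\mid W)$ and $\mathbb P(T=\tau\mid W)$ are bounded away from zero.
- **(A4)** $|Z|$ and $\|X\|$ are bounded.
- **(A5)** The subdensity of $T$ on $\{\Delta=1\}$ is bounded away from zero and infinity on $[0,\tau]$.

Condition (A1) is a centering and does not affect the estimator. Condition (A3) is written in the form in which QWW use it, so that the risk set does not vanish before $\tau$.

Let $\ell^*$ be the efficient score for $\theta$. Its covariance $I$ satisfies
$$
v'Iv=\inf_{a\in L_2,\ g\in\mathcal H(K)}\mathbb E\,\Delta\{v'Z-a(T)-\langle g,X\rangle\}^2 .
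$$
Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$, where $C_\Delta=\mathbb P(\Delta=1)\operatorname{Cov}(X\mid\Delta=1)$.

Write $\mathcal P$ for the laws satisfying (A1)–(A5) with $I$ nonsingular, and $\mathcal P_r$ for those that also have $s_k\asymp k^{-2r}$. Whenever $r$ appears we assume
$$
\sum_k k^{-2r}/\mu_k<\infty. \tag{2.1}
$$
This forces $r>1/2$. It is necessary for $\mathcal P_r$ to be nonempty, since $\sum s_k/\mu_k\le\operatorname{tr}C_\Delta$.

Put $m_k=\mu_1+\dots+\mu_k$, let $k_n$ be the largest $k$ with $k^{2r}m_k^{1/2}\le n$, and define
$$
\rho_n=n^{-1/2}\,m_{k_n}^{1/4}\asymp k_n^{-r}.
$$

**Theorem 2.1.**

*(i) Let $\operatorname{tr}K<\infty$, $\lambda\to0$ and $\liminf n\lambda>0$. At every law in $\mathcal P$,*
$$
\hat\theta_\lambda-\theta_0=\frac1n\sum_iI^{-1}\ell_i^*+o_p(\lambda^{1/2}).
$$
*In particular, $\hat\theta_\lambda$ is efficient when $\lambda\asymp1/n$.*

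*(ii) Let $\operatorname{tr}K=\infty$ and $\lambda\asymp\rho_n^2$. At every law in $\mathcal P_r$, $\hat\theta_\lambda-\theta_0=O_p(\rho_n)$.*

The lower bounds also cover data-driven tuning. Replacing every $(Z_i,X_i)$ by $(Z_i+z,\ X_i+Z_i'y+y_0)$, with fixed $z\in\mathbb R^p$, $y\in L_2^p$ and $y_0\in L_2$, only reparametrizes the model. It leaves $\hat\beta_\lambda$ and all fitted hazard ratios unchanged. Call a rule for choosing $\lambda$ *invariant* if it is also unchanged. Deterministic sequences and cross-validated partial likelihood are invariant.

**Theorem 2.2.** *In each of the following cases there is a fixed law in $\mathcal P_r$, with scalar $Z$, under which $\hat\theta_\lambda-\theta_0$ is not $O_p(a_n)$:*

*(i) $\lambda=\lambda_n$ is deterministic and $\liminf a_n^2/(\lambda_n\wedge1)=0$;*

*(ii) $\lambda=\lambda_n$ is deterministic, $\liminf n\lambda_n=0$ and $a_n=n^{-1/2}$;*

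*(iii) $\operatorname{tr}K=\infty$, $\lambda$ is chosen by any invariant rule, and $a_n=o(\rho_n)$.*

Thus $\rho_n$ is the best rate that invariant tuning can guarantee. If $\mu_k\asymp k^{-\gamma}$, then
$$
\rho_n\asymp\begin{cases}n^{-2r/(4r+1-\gamma)},&0\le\gamma<1,\\ n^{-1/2}(\log n)^{1/4},&\gamma=1,\\ n^{-1/2},&\gamma>1.\end{cases}
$$
Taking $a_n=n^{-1/2}$ in all three cases and using Theorem 2.1(i) gives a characterization.

**Corollary 2.3.** *For deterministic $\lambda_n$, the estimator $\hat\theta_{\lambda_n}$ is root-$n$ consistent at every law in $\mathcal P_r$ if and only if $\operatorname{tr}K<\infty$ and $\lambda_n\asymp1/n$. It is then efficient.*

Theorem 2.3 of QWW therefore fails as stated, even for Sobolev kernels. At $\lambda\asymp n^{-2r/(2r+1)}$, their preliminary rate $n^{-r/(2r+1)}$ for $\hat\theta_\lambda$ cannot be replaced by any sequence of smaller order. We claim nothing against a version that assumes a least favorable direction in $\mathcal H(K)$.

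The loss in Theorem 2.2(iii) belongs to the method.

**Theorem 2.4.** *For every $K$, the estimator of Section 3 is root-$n$ consistent at every law in $\mathcal P$.*

We do not claim that this estimator is efficient.

Without (A4), the loss belongs to the problem. Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\Psi(x)/x^4$ nondecreasing for large $x$, and put $B_n=\Psi^{-1}(n)$. Define $\mathcal P_r(\Psi)$ like $\mathcal P_r$, but replace boundedness of $\|X\|$ by
$$
\mathbb E\Psi(\|X\|)<\infty\qquad\text{and}\qquad|\eta_{\alpha_0}(W)|\le1\ \text{ a.s.}
$$

**Theorem 2.5.**

*(i) Let $a_n=o(B_n/\sqrt n)$. For every $K$ and every sequence of estimators $\tilde\theta_n$, there is a fixed law in $\mathcal P_r(\Psi)$, with scalar $Z$, $h_0=1$ and $J(\beta_0)\le1$, under which $\tilde\theta_n-\theta_0$ is not $O_p(a_n)$.*

*(ii) Let $\operatorname{tr}K<\infty$ and $\lambda=B_n^2/n$. Minimize $l_n+\lambda J$ subject to $\max_{i,j}|\eta_\alpha(W_i)-\eta_\alpha(W_j)|\le3$. At every law in $\mathcal P_r(\Psi)$, the resulting estimator of $\theta_0$ has error $o_p(B_n/\sqrt n)$.*

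Since $B_n\to\infty$, part (i) always excludes root-$n$ consistency on the whole class. For finite-trace kernels the optimal rate is $\sqrt{(\log n)/n}$ when $\Psi(x)=e^{x^2}$, and $n^{-1/2+1/q}$ when $\Psi(x)=x^q$ with $q\ge4$. The lower bound uses the fact that the covariate law is unknown, as it is in QWW.

## 3. Construction of a Root-$n$ Estimator

Put $X^K=(\mu_k^{1/2}\langle X,e_k\rangle)_k\in\ell_2$ and $V=(Z,X^K)$. From now on identify $\alpha$ with $(\theta,f)$, where $f_k=\mu_k^{-1/2}\langle\beta,e_k\rangle$. Then $\eta_\alpha(W)=\langle\alpha,V\rangle$ and $J(\beta)=\|f\|^2$.

We estimate $v'\theta_0$ separately for each coordinate vector $v$. For each $t$, let $u(t)\in\mathbb R^n$ minimize
$$
\sum_iu_i^2+\Big\|\sum_iu_iX_i^K\Big\|^2
\quad\text{subject to}\quad u_i=0\text{ if }T_i<t,\quad\sum_iu_i=0,\quad\sum_iu_iZ_i=\sqrt n\,v. \tag{3.1}
$$
Set $u(t)=0$ if the constraints cannot be met. These are balancing weights in the spirit of Hirshberg and Wager (2021), computed within each risk set so that they are predictable.

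Let $L_i(t)=(\operatorname{sign}u_i(t),V_i)$, and let $\bar L(t)$ be the average of the $L_i(t)$ with weights $|u_i(t)|$. Define
$$
\mathcal S(\alpha)=\sum_i\Delta_i\,|u_i(T_i)|\,\{L_i(T_i)-\bar L(T_i)\}\,e^{-\langle\alpha,V_i\rangle}.
$$
Let $\tilde\alpha=(\tilde\theta,\tilde f)$ minimize $\|\mathcal S(\alpha)\|+\|\alpha\|$ to within $1$, and report $v'\tilde\theta$. The weights $|u_i|$ make the fit most accurate at the subjects where nonlinearity would do the most harm.

## 4. Proofs of Theorems

Write $\eta_0=\eta_{\alpha_0}(W)$, $H_0(t)=\int_0^th_0$, $Y(t)=1\{T\ge t\}$ and
$$
M(t)=\Delta1\{T\le t\}-\int_0^tYe^{\eta_0}dH_0,\qquad S_0(t)=\mathbb EY(t)e^{\eta_0}.
$$
The empirical measure is $P_n$. Let $\mathbb E_t$ and $\operatorname{Cov}_t$ refer to the law of $W$ given $T=t$ and $\Delta=1$. This law has density $\mathbb E\{Y(t)\mid W\}e^{\eta_0}/S_0(t)$. Put
$$
\varphi=\int_0^\tau(V-\mathbb E_tV)\,dM(t),\qquad\Sigma=\mathbb E\,\varphi\otimes\varphi=\int_0^\tau\operatorname{Cov}_t(V)S_0\,dH_0 .
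$$
The score $\ell^*$ is the residual of the first $p$ coordinates of $\varphi$ on the closed span of the others, and
$$
\theta'I\theta=\inf_f\langle(\theta,f),\Sigma(\theta,f)\rangle. \tag{4.1}
$$

In every model considered, $\eta_0$ is bounded. By (A3), $0<H_0(\tau)<\infty$ and the density above is bounded away from zero and infinity. Hence, in the order of positive operators,
$$
\Sigma\asymp\operatorname{Cov}(V),\qquad C_\Delta\asymp\operatorname{Cov}(X). \tag{4.2}
$$

### 4.1. Proof of Theorem 2.1

The partial likelihood is shift invariant, so we center $V$ at its mean. By (4.1), elements of $\ker\Sigma$ have zero $\theta$-component. By (4.2), they are almost surely orthogonal to $V$. We may therefore take $\alpha_0\perp\ker\Sigma$.

Let $\Pi(\theta,f)=(0,f)$ and $A=\Sigma+2\lambda\Pi$. By (4.1), $A\asymp\Sigma+\lambda$, and the $\theta$-component of $A^{-1/2}z$ has norm at most $C\|z\|$. Define
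$$
U=A^{-1/2}V,\qquad\psi=A^{-1/2}\varphi,\qquad\bar\psi=P_n\psi,\qquad\kappa=1+\mathbb E\|U\|^4 .
$$
Let $F(x)$ be the penalized objective at $\alpha_0+A^{-1/2}x$. By Lemma 1, parts (i) and (ii) fall respectively in the regimes

- **(R1)** $\lambda\to0$, $\liminf n\lambda>0$ and $\kappa=o(n)$;
- **(R2)** $\lambda\to0$, $n\lambda\to\infty$, $\|U\|^2\le C/\lambda$ a.s. and $\kappa\le Cn^2\lambda$.

In either regime Lemma 2 gives
$$
\|F''(0)-\mathrm{Id}\|=o_p(1),\qquad\max_i|\langle U_i,\bar\psi\rangle|=o_p(1),\qquad g_n:=\|\nabla F(\bar\psi)\|=O_p(\sqrt\kappa/n)+o(\sqrt\lambda). \tag{4.3}
$$
In particular $g_n=O_p(\sqrt\lambda)$.

Take any $z$ with $\langle\nabla F(\bar\psi+z),z\rangle\le0$, and let $\omega=\max_{i,j}|\langle U_i-U_j,z\rangle|$. The Hessian of $l_n$ is a sum of risk-set covariances. Exponential tilting by a function of oscillation $w$ reduces a covariance by a factor of at most $e^{w}$, as in the self-concordance argument of Bach (2010). Since $\int_0^1e^{-s\omega}ds\ge1/(1+\omega)$, with probability tending to one,
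$$
g_n\|z\|\ge\int_0^1\langle z,F''(\bar\psi+sz)z\rangle\,ds\ge\max\Big\{\frac{c\|z\|^2}{1+\omega},\ 2\lambda\|\Pi A^{-1/2}z\|^2\Big\}. \tag{4.4}
$$
Thus $\|z\|\le C(1+\omega)g_n$. As $V$ is bounded,
$$
\omega\le C\|z\|+C\|\Pi A^{-1/2}z\|\le C(1+\omega)g_n+C(1+\omega)^{1/2}g_n\lambda^{-1/2}.
$$
It follows that $\omega=O_p(1)$ and $\|z\|=O_p(g_n)$, uniformly over such $z$. By convexity, $F$ has a minimizer within $O_p(g_n)$ of $\bar\psi$. Therefore
$$
v'(\hat\theta_\lambda-\theta_0)=P_n\langle A^{-1}(v,0),\varphi\rangle+O_p(g_n).
$$

Put $\tilde\ell=v'I^{-1}\ell^*$. For $\alpha=(\theta,f)$ we have $\mathbb E\tilde\ell\langle\alpha,\varphi\rangle=v'\theta$. Hence $A^{-1}(v,0)$ minimizes
$$
\mathbb E(\tilde\ell-\langle\alpha,\varphi\rangle)^2+2\lambda\|\Pi\alpha\|^2 .
$$
The minimum tends to zero with $\lambda$, because $\tilde\ell$ is in the closed span of the coordinates of $\varphi$. All these variables are centered, so
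$$
\hat\theta_\lambda-\theta_0=P_nI^{-1}\ell^*+o_p(n^{-1/2}+\lambda^{1/2})+O_p(\sqrt\kappa/n). \tag{4.5}
$$
The last term is $o_p(n^{-1/2})$ under (R1) and $O_p(\sqrt\lambda)$ under (R2). This proves both parts. ∎

### 4.2. Proof of Theorem 2.2

**The design.** Let $q_k=c_0k^{-2r}/\mu_k$, with $c_0$ chosen by (2.1) so that $\sum q_k\le1/2$. Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then
$$
\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\mathbb E\zeta^3=2 .
$$
Given $0<p_k\le q_k$ and $x=\sum x_ke_k$, draw a subject as follows.

| Group | Probability | $Z$ | $X$ |
|---|---|---|---|
| control | $1/4$ | $0$ | $0$ |
| cell $k\ge1$ | $p_k$ | $0$ | $\zeta e_k$ |
| treated | the rest, at least $1/4$ | $1$ | $x$ |

Let $\beta_0=\sum\beta_ke_k$ with $|\beta_k|\le1/4$, and let $\theta_0=-\langle x,\beta_0\rangle$. Then $\eta_0=\zeta\beta_k$ in cell $k$, and $\eta_0=0$ elsewhere. Take $h_0=1$ and $T^c=\tau$, where $\tau\le1/15$ is the absolute constant of Lemma 4.

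Outside a sequence of disjoint finite sets $D_1,D_2,\dots$ of odd integers, set $p_k=q_k$ and $\beta_k=x_k=0$. We will ensure that $J(\beta_0)\le1$ and $\sum x_k^2/p_k\le1$.

Conditions (A2)–(A5) then hold. Centering gives (A1) and changes neither the estimator nor an invariant rule. The covariance of $X$ is $2\sum p_ke_k\otimes e_k$ plus a positive operator of rank at most one. Since $p_k\mu_k\le c_0k^{-2r}$, with equality for even $k$, (4.2) gives $s_k\asymp k^{-2r}$.

Also $\langle g,x\rangle^2\le\sum p_k\langle g,e_k\rangle^2$. So for every constant $a$,
$$
\mathbb E(Z-a-\langle g,X\rangle)^2\ge\tfrac14a^2+\tfrac14(1-a-\langle g,x\rangle)^2+2\langle g,x\rangle^2\ge\tfrac1{12}.
$$
By (4.1) and (4.2), $I>0$. The law therefore belongs to $\mathcal P_r$.

**Reduction to one block.** Use the parameters $\vartheta=\theta+\langle x,\beta\rangle$ and $\beta$. The objective then depends only on the group labels and the $(\zeta_i,T_i,\Delta_i)$. So does an invariant rule, and the law of these reduced data does not involve $x$. Consequently
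$$
\hat\theta_\lambda-\theta_0=\hat\vartheta-\sum_kx_k(\hat\beta_k-\beta_k), \tag{4.6}
$$
where $\hat\vartheta$ and the $\hat\beta_k$ do not depend on $x$.

For $l=1,2,\dots$ we choose $D_l$, a sample size $n_l>n_{l-1}$, and numbers $(p_k,\beta_k,x_k^\circ)_{k\in D_l}$ with
$$
\sum_{D_l}\beta_k^2/\mu_k\le4^{-l},\qquad\sum_{D_l}(x_k^\circ)^2/p_k\le1 .
$$
They will be such that at sample size $n_l$, whatever the other blocks are,
$$
\mathbb P\Big\{\Big|\sum_{D_l}x_k^\circ(\hat\beta_k-\beta_k)\Big|\ge l\,2^la_{n_l}\Big\}\ge\frac1{10}. \tag{4.7}
$$

This suffices. Put $x_k=\sigma_l2^{-l}x_k^\circ$ on $D_l$, with independent fair signs $\sigma_l$. By (4.6), on the event in (4.7) at least one value of $\sigma_l$ gives $|\hat\theta_\lambda-\theta_0|\ge la_{n_l}$. The probability of such an error, averaged over $\sigma$, is thus at least $1/20$ for each $l$. By the reverse Fatou lemma, its upper limit is at least $1/20$ for some fixed $\sigma$.

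**Score equations.** Let
$$
\hat\Lambda(t)=\sum_{T_i\le t}\frac{\Delta_i}{\sum_jY_j(T_i)e^{\hat\eta_j}},\qquad\Lambda_i=\hat\Lambda(T_i),
$$
where $\hat\eta_j$ is the fitted predictor, equal to zero for controls. The equation for cell $k$ is
$$
\sum_{i\in\text{cell }k}\zeta_i\big(\Delta_i-e^{\zeta_i\hat\beta_k}\Lambda_i\big)=2n\lambda\hat\beta_k/\mu_k. \tag{4.8}
$$
By Lemma 3, with probability tending to one uniformly over these designs,
$$
\tau/15\le\hat\Lambda(\tau)\le15\tau\quad\text{for all }\lambda>0. \tag{4.9}
$$

**Case (i).** Let $D_l=\{k\}$ for a new odd $k$, and fix an admissible $\beta_k>0$. Put
$$
c_l=\min\{q_k,\ \beta_k/(6\mu_k)\},\qquad p_k=c_l(\lambda_n\wedge1),\qquad x_k^\circ=\sqrt{p_k}.
$$
With probability at least $1/2$ the cell has at most $2np_k$ subjects. If $\hat\beta_k>0$ and (4.9) holds, each summand in (4.8) is at most $3$. Hence $\hat\beta_k\le3\mu_kc_l\le\beta_k/2$. The absolute value in (4.7) is then at least $\tfrac12\beta_k\{c_l(\lambda_n\wedge1)\}^{1/2}$. This exceeds $l2^la_n$ for arbitrarily large $n$, and we take one such $n$ as $n_l$.

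**Case (ii).** Let $D_l=\{k\}$, $\beta_k=0$, $p_k=1/n$ and $x_k^\circ=n^{-1/2}$. With probability tending to $\tfrac23e^{-1-\tau}>1/5$, the cell has exactly one subject, who has $\zeta=-1$ and is censored at $\tau$. Then (4.8) and (4.9) give
$$
\hat\beta_ke^{\hat\beta_k}=\frac{\mu_k\hat\Lambda(\tau)}{2n\lambda_n}\ge\frac{\mu_k\tau}{30n\lambda_n}.
$$
Choose $n_l$ large, with $n_l\lambda_{n_l}$ so small that $\hat\beta_k\ge l2^l$.

**Case (iii).** Put $w=2^{-l}\tau^{3/4}$. Let $D_l$ consist of the odd integers beyond the earlier blocks and not exceeding $N$, and let $m=\sum_{D_l}\mu_k$. Since $\operatorname{tr}K=\infty$, we have $m\to\infty$ and $m_N/3\le m\le m_N$ for large $N$. Define
$$
n=\Big\lceil\frac{N^{2r}\sqrt m}{c_0w}\Big\rceil,\qquad\nu_k=\frac{\sqrt m}{w\mu_k},\qquad p_k=\frac{\nu_k}n,\qquad\beta_k=\frac{\tau^{-3/4}}{\nu_k},\qquad S=\sum_{D_l}\frac1{\nu_k}=w\sqrt m, \tag{4.10}
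$$
and $x_k^\circ=(nS)^{-1/2}$. Direct substitution gives
$$
p_k\le q_k,\qquad\sum_{D_l}\beta_k^2/\mu_k=4^{-l},\qquad\sum_{D_l}(x_k^\circ)^2/p_k=1,
$$
and $\max_{D_l}\beta_k\to0$ as $N\to\infty$.

By Lemma 4, for large $N$, with probability at least $1/3$,
$$
\sum_{D_l}(\hat\beta_k-\beta_k)\le-S\quad\text{for all }\lambda>0 .
$$
The absolute value in (4.7) is then at least $\sqrt{S/n}=w^{1/2}m^{1/4}n^{-1/2}$.

Since $n\le C_wN^{2r}m_N^{1/2}$, we have $k_n\le C_wN$. As $m_k/k$ is nonincreasing, $m_{k_n}\le C_wm$. Therefore $\sqrt{S/n}\ge c_w\rho_n$, which exceeds $l2^la_n$ for large $N$. This gives (4.7). ∎

### 4.3. Proof of Theorem 2.4

We first bound the minimum in (3.1). Let $Z^\perp$ be the $L_2$ residual of $Z$ on the closed span of $1$ and the coordinates of $X^K$. By (4.1) and (4.2), $\Omega=\mathbb EZ^\perp Z^{\perp\prime}$ is nonsingular. The vectors
$$
u_i^\circ=n^{-1/2}Y_i(\tau)Z_i^\perp/\mathbb P(T=\tau\mid W_i)
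$$
satisfy $\sum|u_i^\circ|^2=O_p(1)$ and $n^{-1/2}\sum Z_iu_i^{\circ\prime}\to\Omega$ in probability. The sums $\sum u_i^\circ$ and $\sum X_i^Ku_i^{\circ\prime}$ have mean zero and bounded second moments.

Center the $u_i^\circ$ within the risk set at $\tau$. This moves each by $O_p(1/n)$, preserves these bounds, and makes their sum zero. Taking inner products with a vector converging to $\Omega^{-1}v$ then gives a feasible point for (3.1) at $t=\tau$, with objective $O_p(1)$. That point is feasible at every earlier time too. So the minimum is $O_p(1)$ uniformly in $t$.

The compensator of $\mathcal S(\alpha)$ is
$$
\bar{\mathcal S}(\alpha)=\int_0^\tau\sum_i|u_i(t)|\{L_i(t)-\bar L(t)\}e^{-\langle\alpha-\alpha_0,V_i\rangle}dH_0(t),\qquad\bar{\mathcal S}(\alpha_0)=0 .
$$
Let $\Phi(x)=(x^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Phi(x),\Phi(y)\rangle=e^{\langle x,y\rangle}$. The Hilbert-valued martingale
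$$
\sum_i\int|u_i|(L_i-\bar L)\otimes\Phi(V_i)\,dM_i
$$
has predictable variation at most $C\int\sum u_i^2\,dH_0=O_p(1)$. By Lenglart's inequality it is $O_p(1)$. Pairing it with $\Phi(-\alpha)$ gives, simultaneously for all $\alpha$,
$$
\|\mathcal S(\alpha)-\bar{\mathcal S}(\alpha)\|\le e^{\|\alpha\|^2/2}\,O_p(1).
$$
Comparison with $\alpha_0$ now shows that $\|\tilde\alpha\|$, $\|\mathcal S(\tilde\alpha)\|$ and $\|\bar{\mathcal S}(\tilde\alpha)\|$ are $O_p(1)$.

Let $\delta_i=\langle\tilde\alpha-\alpha_0,V_i\rangle$, so that $\max|\delta_i|=O_p(1)$. Let $\bar\delta(t)$ be their average with weights $|u_i(t)|$. Pair $\bar{\mathcal S}(\tilde\alpha)$ with $(0,\tilde\alpha-\alpha_0)$ and use
$$
(\delta_i-\bar\delta)(e^{-\bar\delta}-e^{-\delta_i})\ge e^{-\max|\delta_j|}(\delta_i-\bar\delta)^2 .
$$
This yields $\int\sum|u_i|(\delta_i-\bar\delta)^2dH_0=O_p(1)$.

Because $\sum u_i=0$, the first coordinate of $\bar{\mathcal S}(\tilde\alpha)$ is $\int\sum u_ie^{-\delta_i}dH_0$. Expanding around $\bar\delta(t)$ and applying the last bound gives
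$$
\int_0^\tau e^{-\bar\delta(t)}\sum_iu_i(t)\delta_i\,dH_0(t)=O_p(1).
$$
By (3.1), $\sum u_i(t)\delta_i=\sqrt n\,v'(\tilde\theta-\theta_0)+O_p(1)$ uniformly in $t$. Since $H_0(\tau)>0$, the theorem follows. ∎

### 4.4. Proof of Theorem 2.5

**Part (i).** Choose distinct functions $f_l,g_l$, $l\ge1$, among the $e_k$ with odd $k$. Choose $0<w_l\le2^{-l}$ with $\sum w_l^2\{J(f_l)+J(g_l)\}\le1$. For increasing $n_l\ge2$, set
$$
p_l=4^{-l}/n_l,\qquad b_l=B_{n_l}/2,\qquad d_l=2^{-l}b_l\sqrt{p_l},\qquad x=\sum_ld_lg_l .
$$
Since $B_n=O(n^{1/4})$ and $a_n=o(B_n/\sqrt n)$, we can take $n_l$ so large that
$$
p_lb_l^2\le2^{-l-2},\qquad w_ld_l\ge la_{n_l}.
$$

For $\sigma\in\{-1,1\}^{\mathbb N}$, let $h_0=1$, $T^c=\tau=1$, and
$$
\beta_\sigma=\sum_lw_l(f_l+\sigma_lg_l),\qquad\theta_\sigma=-\sum_l\sigma_lw_ld_l .
$$
The covariate law consists of the following pairs of atoms, with $q_k$ as in Section 4.2.

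| $(Z,X)$ | Probability of the pair | $\eta_0$ |
|---|---|---|
| $\pm(0,e_k)$, $k$ even | $q_k/2$ | $0$ |
| $\pm(0,f_l)$ | $2^{-l-2}$ | $\pm w_l$ |
| $\pm(0,b_l(g_l-\sigma_lf_l))$ | $p_l$ | $0$ |
| $\pm(1,x)$ | the rest, at least $1/4$ | $0$ |

Split the mass of each pair so that its two atoms have equal probability jointly with $\{\Delta=1\}$. The split does not depend on $\sigma$, and (A1) holds exactly. Conditions (A2), (A3) and (A5) are immediate. Moreover $\mathbb E\Psi(\|X\|)\le\Psi(1)+\sum p_ln_l<\infty$.

The even coordinates contribute eigenvalues of order $k^{-2r}$. The other atoms contribute one operator of rank one and, for each $l$, an operator of rank at most two and norm $O(2^{-l})$. Hence $s_k\asymp k^{-2r}$.

For any $g$, put $y=\langle g,x\rangle$. Then $y^2\le\sum p_lb_l^2\langle g,g_l\rangle^2$, and
$$
\mathbb E(Z-\langle g,X\rangle)^2\ge\tfrac14(1-y)^2+\sum_lp_lb_l^2\{\langle g,f_l\rangle^2+\langle g,g_l-\sigma_lf_l\rangle^2\}\ge\tfrac14(1-y)^2+\tfrac12y^2\ge\tfrac16 .
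$$
By (A1) and (A3), the variance of $Z-\langle g,X\rangle$ is comparable to this second moment. So $I>0$ by (4.1) and (4.2), and every $\mathbb P_\sigma$ belongs to $\mathcal P_r(\Psi)$.

Changing $\sigma_l$ moves $\theta_\sigma$ by $2w_ld_l$. It changes the law of an observation only on the $l$th pair in the third row. The two laws of a sample of size $n_l$ are therefore within $n_lp_l\le1/4$ in total variation. Averaging over fair signs gives
$$
\mathbb E_\sigma\,\mathbb P_\sigma\{|\tilde\theta_{n_l}-\theta_\sigma|\ge la_{n_l}\}\ge3/8\quad\text{for every }l .
$$
The reverse Fatou lemma gives one $\sigma$ for which the upper limit is at least $3/8$.

**Part (ii).** Use the notation of Section 4.1. Lemma 1 gives (R1), so (4.3) holds. The point $\bar\psi$ then satisfies the constraint with probability tending to one, and $F$ is strongly convex on the constraint set.

The constrained minimizer $\bar\psi+z$ has $\langle\nabla F(\bar\psi+z),z\rangle\le0$ and $\omega\le6$. By (4.4), $\|z\|=O_p(g_n)$, so (4.5) holds. Its right side is $o_p(B_n/\sqrt n)$ because $B_n\to\infty$. ∎

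## 5. Appendix: Proofs of Lemmas

Lemmas 1 and 2 use the notation of Section 4.1. Lemmas 3 and 4 use that of Section 4.2.

**Lemma 1.** *Regime (R1) holds in the settings of Theorems 2.1(i) and 2.5(ii). Regime (R2) holds in the setting of Theorem 2.1(ii).*

*Proof.* Write $V=\Gamma\tilde V$, where $\Gamma$ is diagonal with entries $1,\dots,1,\mu_1^{1/2},\mu_2^{1/2},\dots$ and $\|\tilde V\|\le C+\|X\|$. Then
$$
\|U\|^2\le C\langle V,(\Sigma+\lambda)^{-1}V\rangle\le C\|\tilde V\|\,\|\Gamma(\Sigma+\lambda)^{-1}V\|\le C\|\tilde V\|^2/\lambda .
$$
Put $t(\lambda)=\operatorname{tr}\{\Gamma^2\lambda\Sigma(\Sigma+\lambda)^{-2}\}$. By (4.2), for every $B\ge1$,
$$
\kappa\le1+CB^2t(\lambda)/\lambda+C\lambda^{-2}\,\mathbb E[\|X\|^4;\|X\|>B]. \tag{5.1}
$$

If $\operatorname{tr}K<\infty$, then $t(\lambda)\to0$ by dominated convergence, because $\lambda\Sigma(\Sigma+\lambda)^{-2}$ is bounded and tends strongly to zero. For bounded $X$ and $\liminf n\lambda>0$, this gives $\kappa=o(n)$.

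In Theorem 2.5(ii), take $B=B_n$. Then
$$
\mathbb E[\|X\|^4;\|X\|>B_n]\le n^{-1}B_n^4\,\mathbb E[\Psi(\|X\|);\|X\|>B_n]=o(B_n^4/n),
$$
and again (5.1) gives $\kappa=o(n)$.

In Theorem 2.1(ii), (4.2) and interlacing show that the eigenvalues of $\Sigma$ are $O(k^{-2r})$. So $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le C\lambda^{-1/(2r)}\le Ck_n$. Splitting the diagonal at $k_n$,
$$
t(\lambda)\le p+m_{k_n}+Ck_n\mu_{k_n}\le Cm_{k_n}\asymp(n\lambda)^2 .
$$
Since $m_{k_n}\to\infty$, (R2) follows. ∎

**Lemma 2.** *If $\eta_0$ is bounded, then (4.3) holds under (R1) or (R2).*

*Proof.* Put $\delta=\sqrt\kappa/n$, so that $1/n\le\delta\to0$. Let $\tilde\Sigma=\mathbb E\psi\otimes\psi\le\mathrm{Id}$ and $\bar U(t)=\mathbb E_tU$. By (4.2),
$$
\|\mathbb EU\otimes U\|\le C,\qquad\|\bar U(t)\|\le C,\qquad\|\psi\|\le C(1+\|U\|).
$$
Hence $\|\bar\psi\|=O_p(\sqrt\delta)$. In both regimes $\max_i\|U_i\|^2=o_p(n)$.

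*Step 1: concentration.* For any bounded scalar function $\chi$ of an observation,
$$
\|(P_n-\mathbb E)\chi\,U\otimes U\|=o_p(1). \tag{5.2}
$$
Under (R1), the expected squared Hilbert–Schmidt norm is at most $C\kappa/n$.

Under (R2) we use the following form of Theorem 7.3.1 of Tropp (2015), which passes to Hilbert–Schmidt operators by finite-dimensional approximation. Let $R$ be a sum of independent centered self-adjoint terms of norm at most $b$, with $\|\mathbb ER^2\|\le v$ and $\operatorname{tr}\mathbb ER^2\le dv$. Then for $s\ge\sqrt v+b/3$,
$$
\mathbb P(\|R\|>s)\le8(d+1)\exp\{-s^2/(2v+2bs/3)\}.
$$
Here we may take $b=v=C/(n\lambda)$ and $d=C(n\lambda)^2$, so the bound tends to zero for each $s>0$.

By (5.2) and Cauchy–Schwarz, uniformly over scalars $y_1,\dots,y_n$,
$$
\|P_n(yU)\|\le O_p(1)\,(P_ny^2)^{1/2}. \tag{5.3}
$$

*Step 2: fitted values.* Write $\xi_i=\langle U_i,\bar\psi\rangle=n^{-1}\langle U_i,\psi_i\rangle+\xi_i'$. The first terms have maximum $o_p(1)$ and empirical mean square $O_p(\delta^2)$. Conditioning on $U_1$ gives
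$$
\mathbb E\xi_1'^4\le3\kappa/n^2+n^{-3}\mathbb E\langle U_1,\psi_2\rangle^4 .
$$
The last expectation is at most $C\kappa^2$ under (R1) and at most $C\kappa/\lambda$ under (R2). It is thus at most $Cn\kappa$ in both cases, and
$$
P_n\xi^4=O_p(\delta^2). \tag{5.4}
$$

Under (R1), $\sum\xi_i^4=O_p(\kappa/n)=o_p(1)$. Under (R2), Bernstein's inequality gives, for each $s>0$,
$$
\mathbb P(|\xi_1'|>s\mid U_1)\le2\exp(-c_sn\sqrt\lambda/\|U_1\|)\le C_s\|U_1\|^4/(n^4\lambda^2).
$$
The union bound over $i$ is then $O(1/(n\lambda))$. So $\max|\xi_i|=o_p(1)$ in both regimes.

*Step 3: score and Hessian.* Let $G(x)$ be the gradient in $x$ of $l_n(\alpha_0+A^{-1/2}x)$. Put
$$
S_{0n}(t)=P_nY(t)e^{\eta_0},\qquad\bar U_n(t)=\frac{P_nY(t)e^{\eta_0}U}{S_{0n}(t)},\qquad H_n(t)=P_n\frac{\Delta1\{T\le t\}}{S_{0n}(T)}.
$$
Symmetrize, order the observations by $T_i$, and apply Doob's inequality. This gives
$$
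\sup_t|S_{0n}-S_0|=O_p(n^{-1/2}),\qquad\sup_t\|\bar U_n-\bar U\|=O_p(\sqrt\delta).
$$
Lenglart's inequality then gives $\sup_t|H_n-H_0|=O_p(n^{-1/2})$ and
$$
G(0)+\bar\psi=\frac1n\sum_i\int(\bar U_n-\bar U)\,dM_i=O_p(\sqrt{\delta/n})=O_p(\delta).
$$

Next,
$$
G'(0)=P_n\{e^{\eta_0}H_n(T)\,U\otimes U-\Delta\,\bar U_n(T)\otimes\bar U_n(T)\}.
$$
The operator $\tilde\Sigma$ is the same expression with $\mathbb E$, $H_0$ and $\bar U$. Set $\chi=e^{\eta_0}H_0(T)$ and $Q=\chi U\otimes U-\mathbb E\chi U\otimes U$. In operator norm,
$$
G'(0)-\tilde\Sigma=P_nQ+O_p(\sqrt\delta)=o_p(1).
$$
The Hessian of the penalty is $\mathrm{Id}-\tilde\Sigma$, so $F''(0)=\mathrm{Id}+o_p(1)$.

Now consider $(P_nQ)\bar\psi=n^{-2}\sum_{i,j}Q_i\psi_j$. Its off-diagonal part is degenerate, with second moment at most
$$
2n^{-2}\mathbb E\|Q_1\psi_2\|^2\le Cn^{-2}\mathbb E\|U_1\|^2\langle U_1,\psi_2\rangle^2\le C\delta^2 .
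$$
Its diagonal part is $O_p(\delta)$, by (5.3) with $y=\chi\langle U,\psi\rangle/n$. Thus $G'(0)\bar\psi=\tilde\Sigma\bar\psi+O_p(\delta)$.

*Step 4: the remainder.* For a unit vector $z$ and $0\le s\le1$, the quantity $\langle z,G''(s\bar\psi)[\bar\psi,\bar\psi]\rangle$ is $n^{-1}$ times a sum, over failures, of mixed third central moments of $(\langle z,U\rangle,\xi,\xi)$. By Step 2, the risk-set weights in these moments are at most $C/n$ with probability tending to one. Cauchy–Schwarz, (5.2) and (5.4) bound the quantity by $O_p(\delta)$, uniformly in $z$ and $s$.

Combining the steps, $G(\bar\psi)=-\bar\psi+\tilde\Sigma\bar\psi+O_p(\delta)$. Hence
$$
\nabla F(\bar\psi)=2\lambda A^{-1/2}\Pi\alpha_0+O_p(\delta).
$$
Finally $\Pi\alpha_0\perp\ker\Sigma$, so
$$
\lambda^2\|A^{-1/2}\Pi\alpha_0\|^2\le C\lambda\langle\Pi\alpha_0,\lambda(\Sigma+\lambda)^{-1}\Pi\alpha_0\rangle=o(\lambda).\qquad∎
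$$

**Lemma 3.** *With probability tending to one, uniformly over the designs of Section 4.2, the estimator exists uniquely for every $\lambda>0$ and (4.9) holds.*

*Proof.* All true hazards are at most $2$. With probability tending to one:

- there are at most $3\tau n$ failures in all;
- at least $\tau n/5$ controls fail, and at least $n/5$ controls reach $\tau$;
- some treated subject fails, and another reaches $\tau$.

On this event the objective is coercive and strictly convex.

The residuals $\Delta_i-e^{\hat\eta_i}\Lambda_i$ sum to zero. Keeping only the controls that reach $\tau$ gives $(n/5)\hat\Lambda(\tau)\le3\tau n$, which is the upper bound.

For the lower bound, consider one cell. If $\hat\beta_k\ge0$, then (4.8) gives
$$
2\sum_{\zeta_i=2}e^{2\hat\beta_k}\Lambda_i\le2\sum\Delta_i+\sum\Lambda_i .
$$
If $\hat\beta_k<0$, it gives
$$
\sum_{\zeta_i=-1}e^{-\hat\beta_k}\Lambda_i\le\sum\Delta_i+2\sum\Lambda_i .
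$$
In either case the other subjects in the cell have $\hat\eta_i\le0$. So the residuals of the cell sum to at least $-3\sum\Lambda_i$.

The treated residuals sum to zero, by the equation for $\vartheta$. Summing over all groups, the number of control failures is at most $3n\hat\Lambda(\tau)$. This gives the lower bound. ∎

**Lemma 4.** *There is an absolute constant $\tau\in(0,1/15]$ with the following property. For the block (4.10), with $w$ fixed and $N$ large, and whatever the other blocks are,*
$$
\mathbb P\Big\{\sum_{D_l}(\hat\beta_k-\beta_k)\le-S\ \text{ for all }\lambda>0\Big\}\ge\frac13 .
$$

*Proof.* In this proof $c$ and $C$ are absolute constants, sums over $k$ run over $D_l$, and limits are as $N\to\infty$. By (4.10),
$$
S\to\infty,\qquad\min\nu_k\to\infty,\qquad\sum\nu_k^{-2}\le w^2\mu_1,\qquad\sum\nu_k^{-3}\to0 .
$$

*Step 1: events that do not involve $\lambda$.* With sums over the subjects in cell $k$, define
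$$
d_k=\frac1{\nu_k}\sum\zeta_i\Delta_i,\qquad R_{kj}(t)=\frac1{\nu_k}\sum\zeta_i^jY_i(t),\qquad\epsilon_k=\max_{1\le j\le3}\sup_{t\le\tau}|R_{kj}(t)-e^{-t}\mathbb E\zeta^j| .
$$
The distance in total variation between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ (Barbour and Hall, 1984). At a cost of $\sum p_k\le1/2$ in probability, we may thus treat the cells of the block as independent samples of $\mathrm{Poisson}(\nu_k)$ sizes.

Since $\mathbb E\zeta=0$,
$$
|\mathbb Ed_k|+|\mathbb ER_{kj}(t)-e^{-t}\mathbb E\zeta^j|\le C\tau\beta_k=C\tau^{1/4}/\nu_k .
$$
Also $\nu_k\mathbb Ed_k^2\to2(1-e^{-\tau})\in(\tau,2\tau)$ uniformly in $k$. The processes $R_{kj}$ have independent increments in reverse time. Doob's inequality and the moments of a compound Poisson sum give
$$
\mathbb E(\epsilon_k+|d_k|)^6\le C\nu_k^{-3}.
$$
In the same way, $\sum d_k$ and $\sum R_{k1}(t)$ differ from their means by $O_p(\sqrt S)$, uniformly in $t$.

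By the Markov and Chebyshev inequalities, the following hold with Poisson probability tending to one:
$$
\begin{gathered}
\max_k(\epsilon_k+|d_k|)=o(1),\qquad\sum(\epsilon_k+|d_k|)^3=o(S),\qquad\sum\epsilon_k^2\le CS,\\
\tau S\le\sum d_k^2\le2\tau S,\qquad\Big|\sum d_k\Big|+\sup_t\Big|\sum R_{k1}(t)\Big|\le C\tau^{1/4}S .
\end{gathered} \tag{5.5}
$$
In the original experiment, (5.5) and (4.9) therefore hold together with probability at least $1/2-o(1)$. The rest of the proof is deterministic and holds for every $\lambda$.

*Step 2: expansion within a cell.* Put
$$
\bar\Lambda=2\int e^{-t}d\hat\Lambda,\qquad y_k=d_k-\int R_{k1}\,d\hat\Lambda,\qquad z_k=\int R_{k2}\,d\hat\Lambda-\bar\Lambda .
$$
By (4.9), $c\tau\le\bar\Lambda\le C\tau$ and $|y_k-d_k|+|z_k|\le C\tau\epsilon_k$.

The product $\mu_k\nu_k$ is constant on the block, so $\pi=2n\lambda/(\mu_k\nu_k)$ does not depend on $k$. By (4.8), $\hat\beta_k$ is the zero of the decreasing function
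$$
\phi_k(b)=d_k-\nu_k^{-1}\sum\zeta_ie^{\zeta_ib}\Lambda_i-\pi b .
$$
We have $\phi_k(0)=y_k=o(1)$ and $-\phi_k'\ge c\tau$ on $[-1,1]$. Hence $|\hat\beta_k|\le C|y_k|/\tau$. On the same interval,
$$
\phi_k(b)=y_k-(\bar\Lambda+\pi+z_k)b-\tfrac12\bar\Lambda b^2+O(\epsilon_kb^2+|b|^3).
$$
Let $a=\bar\Lambda/(\bar\Lambda+\pi)\in(0,1)$ be the common shrinkage factor. Solving to second order gives
$$
\hat\beta_k=\frac a{\bar\Lambda}y_k-\frac{a^2}{\bar\Lambda^2}z_ky_k-\frac{a^3}{2\bar\Lambda^2}y_k^2+O_\tau\{(\epsilon_k+|d_k|)^3\}, \tag{5.6}
$$
with a remainder that is uniform in $a$ and $k$.

*Step 3: no shrinkage factor removes the bias.* For small $\tau$, (5.5) and Cauchy–Schwarz give
$$
\Big|\sum y_k\Big|\le C\tau^{1/4}S,\qquad\tfrac12\tau S\le\sum y_k^2\le3\tau S,\qquad\sum|z_ky_k|\le C\tau^{3/2}S .
$$
Sum (5.6) and subtract $\sum\beta_k=\tau^{-3/4}S$. For absolute constants $C_1\ge1$ and $c_1>0$,
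$$
\frac1S\sum(\hat\beta_k-\beta_k)\le(C_1a-1)\tau^{-3/4}+C_1\tau^{-1/2}-c_1a^3\tau^{-1}+o(1).
$$

If $a\le1/(2C_1)$, shrinkage dominates, and the right side is at most
$$
-\tfrac12\tau^{-3/4}+C_1\tau^{-1/2}+o(1).
$$
If $a>1/(2C_1)$, nonlinearity dominates, and it is at most
$$
2C_1\tau^{-3/4}-c_1(2C_1)^{-3}\tau^{-1}+o(1).
$$
For a small enough absolute $\tau$, both bounds are eventually below $-1$. ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4**, 384–414.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* **86**, 1095–1122.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34**, 187–220.

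Hao, M., Liu, K., Xu, W. and Zhao, X. (2021). Semiparametric inference for the functional Cox model. *J. Amer. Statist. Assoc.* **116**, 1319–1329.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–3227.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Qu, S., Wang, J.-L. and Wang, X. (2016). Optimal estimation for the functional Cox model. *Ann. Statist.* **44**, 1708–1738. Statements and theorem numbers are cited from arXiv:1601.07496.

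Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4**, 203–208.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Zhou, H., Su, W., Zhong, Q. and Yang, Y. Semiparametric inference for functional survival models. *Statist. Sinica*, preprint SS-2024-0180.
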